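# A Kolmogorov–Szegő Formula for the Mean Error of Poisson-Sampled Kalman Filters with Low-Pass Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the steady-state Continuous-Discrete Kalman Filter (CD-KF) when one scalar sensor measures a stationary Gaussian signal at Poisson times of constant rate. For periodic measurements, the Kolmogorov–Szegő formula gives the prediction error as the geometric mean of the spectrum. We prove its counterpart for the mean error under Poisson measurements, to leading order in the logarithm of the signal-to-noise ratio. The error is again a geometric mean of the spectrum, now read at frequencies distorted by one explicit, model-independent function. We assume that the spectrum is decreasing, that its logarithm is concave and then convex, and that the power above the Nyquist frequency is at most the noise variance. The shape condition covers Matérn and Butterworth models of all orders and the squared-exponential kernel, and the estimate is uniform over the class. As a consequence, Poisson measurements match the error exponent of periodic ones throughout this class exactly when their rate is multiplied by at least $1/(3-4\ln 2)\approx 4.397$.

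## 1. Introduction

Al Ahdab, Leth and Tan (2025) schedule sensors for the CD-KF in three steps. They model measurement times as Poisson processes, optimize the rates against a Riccati upper bound on the mean covariance, and replace the Poisson times by deterministic quantization points. For a constant rate, these points are equally spaced.

Two questions underlie this method. What is the mean error that the bound stands in for? How much worse is the Poisson filter than the periodic filter that is eventually deployed? The mean covariance obeys no closed equation. For a smooth signal and an accurate sensor, it is dominated by rare, sparse stretches of measurements, which the Riccati bound does not describe.

We answer both questions at the level of exponents for one sensor and a class of low-pass signals. Let $S$ be the spectral density, $R$ the noise variance, $\lambda$ the rate, and $P$ the variance of the next measurement given all earlier ones. Under Assumption 5.1, the classical formula for periodic times reads
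$$
\log P\approx\frac1\pi\int_0^\pi\log\bigl(R+\lambda S(\lambda\theta)\bigr)\,d\theta .
$$
For Poisson times we prove
$$
\log \mathbb E P\approx\frac1\pi\int_0^\pi\log\bigl(R+\lambda S(\lambda\Omega(\theta))\bigr)\,d\theta,
\qquad
\Omega(\theta)=2\sum_{m\ge1}(-1)^{m-1}\frac{\sin m\theta}{m+2},
$$
with an error of lower order than the logarithm of the signal-to-noise ratio. Replacing $m+2$ by $m$ gives $\Omega(\theta)=\theta$, the periodic case.

The contributions are as follows.

1. We prove this formula, with matching upper and lower bounds, for every moment of order $q\in(0,1]$. The estimate is uniform in the state dimension (Theorem 6.1).
2. We determine the exact rate factor that Poisson times need in order to match the exponent of periodic times on the class (Corollary 7.1).
3. We give finite-dimensional models in which the true mean error tends to zero at an explicit rate while the Riccati bound stays away from zero (Section 8).

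## 2. Related Works

**Kalman Filtering with Random Measurements:** Sinopoli et al. (2004) bounded the mean covariance under Bernoulli losses by a modified Riccati equation. Micheli and Jordan (2002) analyzed Poisson times for scalar systems, and Kar et al. (2012) studied the stationary law of the random covariance. Al Ahdab et al. (2025) derived the Riccati bound for multiple Poisson sensors. Choe and Han (2026) added an information-form surrogate and computable two-sided bounds. These works do not identify the mean error for models of high order.

**Random Sampling of Smooth Signals:** Beutler (1966) studied exact recovery of band-limited signals from irregular samples. Bass and Gröchenig (2010) showed that a homogeneous Poisson process is almost surely not a stable sampling set. Avron et al. (2019) and the survey of Sonnleitner and Ullrich (2023) treat reconstruction from independent samples, up to logarithmic or class-dependent factors. This literature concerns reconstruction with data on both sides of the target. Causal prediction differs because, even for periodic times, its error depends on the whole logarithm of the spectrum (Grenander and Szegő, 1958).

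**Potential Theory:** The proofs adapt several known ideas. Estimating a function with prescribed zeros by harmonic measure follows Koosis (1988, 1992). Varying the frequency cutoff with the distance from the real axis is the pseudoanalytic extension of Dyn'kin (1993). Stopping where the cutoff error dominates is in the spirit of the arguments of Beurling and Volberg presented by Koosis. We use barriers in the style of Root (1969). The extremal domains are of the type found by Gross (2019) and Boudabra and Markowsky (2020) for planar Skorokhod embeddings. Lemma B.2 is related in spirit to the star function of Baernstein (1974).

To our knowledge, the formula, the rate factor and Lemma B.2 are new.

## 3. Notation

We write $\log^+=\max(\log,0)$ and $\|Y\|_q=(\mathbb EY^q)^{1/q}$. Complex time is $z=x+iy$. The Riesz measure of a subharmonic function $v$ is $\Delta v/2\pi$. Throughout, $q\in(0,1]$ and $\kappa=2q$. For $0\le\theta\le\pi$ define
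$$
\Omega_q(\theta)=\int_0^1 2\arctan\Bigl(\frac{1-r}{1+r}\tan\frac\theta2\Bigr)\,d(r^{\kappa}),
\qquad
c_q=\int_0^1\frac{1-r}{1+r}\,d(r^\kappa).
\tag{1}
$$
The first integrand equals $\theta-2\arg(1+re^{i\theta})$. Its derivative in $\theta$ is $(1-r^2)/(1+2r\cos\theta+r^2)$. Hence $\Omega_q$ is a convex increasing bijection of $[0,\pi]$, and
$$
\Omega_q(\theta)=2\sum_{m\ge1}(-1)^{m-1}\frac{\sin m\theta}{m+\kappa}\quad(\theta<\pi),
\qquad \Omega_q'(0)=c_q,
\qquad c_q\theta\le\Omega_q(\theta)\le\theta .
\tag{2}
$$
For the mean, $c_1=3-4\ln2$ and
$$
\Omega_1(\theta)=\theta\cos2\theta+2\sin\theta-2\sin2\theta\,\log\bigl(2\cos\tfrac\theta2\bigr).
$$

## 4. Background: Prediction from Discrete Samples

Let $Z$ be a real centered stationary Gaussian process with covariance $k(t)=\int e^{i\omega t}S(\omega)\,d\omega$. A measurement at time $t$ returns $Z(t)$ plus independent Gaussian noise of variance $R>0$. Given measurement times $X=\{t_1,t_2,\dots\}\subset(-\infty,0)$, the innovation variance is
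$$
P(X)=R+\operatorname{Var}\bigl(Z(0)\mid\text{measurements at }X\bigr).
$$
If $Z=Cx$ is the output of a stable time-invariant state-space model, then $P=R+C\Sigma(0^-)C^\top$, where $\Sigma$ is the CD-KF covariance.

We use two standard variational descriptions. The first is
$$
P(X)-R=\sup f(0)^2,
\tag{3}
$$
over real $f(t)=\int e^{i\omega t}\varphi(\omega)S(\omega)\,d\omega$ with $\int|\varphi|^2S+R^{-1}\sum_i f(t_i)^2\le1$. The second is
$$
P(X)=\inf\Bigl\{\int\Bigl|\sum_{i\ge0}a_ie^{-i\omega t_i}\Bigr|^2S(\omega)\,d\omega+R\sum_{i\ge0}a_i^2\Bigr\},
\tag{4}
$$
over finitely supported real sequences with $a_0=1$, where $t_0=0$. In particular, $P$ is increasing and homogeneous in $(S,R)$, and it decreases when times are added.

For the periodic times $t_i=-i/\lambda$, the Kolmogorov–Szegő formula is
$$
\log P^{\rm per}_\lambda=\frac1\pi\int_0^\pi\log\Bigl(R+2\pi\lambda\sum_{m\in\mathbb Z}S\bigl(\lambda(\theta+2\pi m)\bigr)\Bigr)d\theta .
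\tag{5}
$$

## 5. The Problem Setup

Let $P_\lambda=P(X)$ when $X$ is a Poisson process of rate $\lambda$ on $(-\infty,0)$. This is the steady-state innovation variance, both at a fixed time and at a typical measurement time.

**Assumption 5.1.**

- (a) $S$ is even, integrable and nonincreasing on $(0,\infty)$.
- (b) For some $W_0\in[0,\infty]$, $\log S$ is concave on $(0,W_0)$ and convex on $(W_0,\infty)$. The value $-\infty$ is allowed in the concave part.
- (c) $\int_{|\omega|>\pi\lambda}S\le R$.

Condition (b) says that the roll-off of the spectrum first steepens and then flattens, where either phase may be absent. Conditions (a) and (b) hold for Matérn spectra $(a^2+\omega^2)^{-m}$, Butterworth spectra $(1+(\omega/W)^{2m})^{-1}$, Gaussian spectra and ideal low-pass spectra. Condition (c) says that the aliased power is below the noise. It holds for all sufficiently large rates.

We measure the signal-to-noise ratio by
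$$
L=\log\bigl(1+k(0)/R\bigr).
$$
The trivial bounds are $\log R\le\log P\le\log R+L$.

## 6. The Mean Error with Randomized Measurements

**Theorem 6.1 (Kolmogorov–Szegő Formula for Poisson Times).** *For every $q\in(0,1]$ and $\eta>0$ there is a constant $C(q,\eta)$ such that, for all $(S,R,\lambda)$ satisfying Assumption 5.1,*
$$
\left|\,\log\|P_\lambda\|_q-\frac1\pi\int_0^\pi\log\bigl(R+\lambda S(\lambda\Omega_q(\theta))\bigr)\,d\theta\,\right|\le\eta L+C(q,\eta).
$$

The theorem follows by compactness from two propositions about a fixed spectral shape. Call $\ell(W)=\int_W^\infty\beta$ a *regular profile* if the following hold for some $0<W_0<b$:

- $\beta$ is smooth on $[0,b]$, and vanishes at $0$ and on $[b,\infty)$;
- $\beta'>0$ on $(0,W_0)$ and $\beta'<0$ on $(W_0,b)$.

Put
$$
\Lambda(\ell)=\frac1\pi\int_0^\pi\ell(\Omega_q(\theta))\,d\theta .
$$
In both propositions $\lambda=R=1$, the profile $\ell$ is regular, and $P_n$ is the Poisson innovation variance for a spectrum $S_n$. The real parameter $n$ tends to infinity.

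**Proposition 6.2 (Upper Bound).** *If $\int_{|\omega|>W}S_n\le e^{2n\ell(W)}$ for all $W\ge0$, then*
$$
\limsup\frac1{2n}\log\|P_n\|_q\le\Lambda(\ell).
$$

**Proposition 6.3 (Lower Bound).** *If $b<\pi$ and $S_n(\omega)\ge e^{2n\ell(|\omega|)}$ for $|\omega|\le b$, then*
$$
\liminf\frac1{2n}\log\|P_n\|_q\ge\Lambda(\ell).
$$

The reduction is in Appendix A. The propositions are proved in Appendices C and D, using the tools of Appendix B.

**Remark 6.4.** The function $\Omega_q$ arises as follows. In (3), a measurement at time $t$ acts like a zero of $f$. It reduces $|f(0)|$ by a factor $e^{-g(t)}$, where $g$ is the Green function of a domain in complex time. Averaging the $\kappa$-th power over Poisson times replaces $\int g$ by $\kappa^{-1}\int(1-e^{-\kappa g})$. Lemma B.2 bounds this integral from below by a pairing of $\Omega_q$ with the height of the boundary of the domain. The lower bound attains equality with measurements that thin out towards the present, with density $e^{-\kappa g}$.

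**Remark 6.5.** The theorem determines the exponent, not the constant factor. It separates Poisson from periodic times when the spectrum is steep on the scale of $L$. This is the case for the squared-exponential kernel and for models whose order is at least comparable to $L$. For a Matérn model of fixed order and $L\to\infty$, both exponents agree.

## 7. Comparison with Deterministic Measurement Times

**Corollary 7.1 (Price of Poisson Times).** *Let $q\in(0,1]$ and $K>0$.*

*(i) If $K\ge1/c_q$, then for every $\eta>0$ there is $C$ such that*
$$
\|P_{K\lambda}\|_q\le Ce^{\eta L}P^{\rm per}_\lambda
$$
*for all $(S,R,\lambda)$ satisfying Assumption 5.1.*

*(ii) If $K<1/c_q$, there are $\eta>0$ and a sequence of finite-dimensional models satisfying Assumption 5.1, with $L\to\infty$, for which*
$$
\|P_{K\lambda}\|_q\ge e^{\eta L}P^{\rm per}_\lambda .
$$

*For the mean, the threshold is $1/c_1=1/(3-4\ln2)\approx4.397$.*

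*Proof.* In (5), monotonicity bounds the terms $m=0,-1$ by $S(\lambda\theta)$. By (a) and (c), the other terms contribute $O(R)$. Therefore
$$
\log P^{\rm per}_\lambda=\frac1\pi\int_0^\pi\log\bigl(R+\lambda S(\lambda\theta)\bigr)d\theta+O(1).
\tag{6}
$$
For (i) it suffices to take $K=1/c_q\geq 1$. Then $K\Omega_q(\theta)\ge\theta$ by (2), and we compare Theorem 6.1 with (6).

For (ii), take $\lambda=1$. Choose $W<\pi\min(1,K)$ so small that $K\Omega_q(W)<W$. Let $S=(1+(\omega/W)^{2m})^{-1}$ and $R=e^{-\sqrt m}$. For large $m$, Assumption 5.1 holds at both rates, and $L\sim\sqrt m$. Theorem 6.1 and (6) give
$$
\frac1L\log\frac{\|P_K\|_q}{R}\to\frac{\Omega_q^{-1}(W/K)}\pi,
\qquad
\frac1L\log\frac{P^{\rm per}_1}{R}\to\frac W\pi .
$$
The first limit is strictly larger. ∎

Since $c_q\to1$ as $q\to0$, the price disappears for very low moments. It is caused by rare measurement patterns.

## 8. Examples

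### 8.1 Matérn Models

Let $S\propto(1+\omega^2)^{-m}$ with $k(0)=1$, a model of state dimension $m$. Let $R=e^{-rm}$ with $0<r<\log(1+\pi^2\lambda^2)$. Theorem 6.1 gives
$$
\lim_{m\to\infty}-\frac1m\log\mathbb EP_\lambda=\frac1\pi\int_0^\pi\min\bigl\{r,\ \log(1+\lambda^2\Omega_1(\theta)^2)\bigr\}\,d\theta .
$$
The periodic exponent is the same integral with $\theta$ in place of $\Omega_1(\theta)$.

### 8.2 Comparison with the Riccati Bound

Let $\hat p$ be the steady-state output variance given by the bound of Al Ahdab et al. (2025). For one sensor, their equation is the Kalman–Bucy equation with noise intensity $N=(R+\hat p)/\lambda$. The formula of Yovits and Jackson (1955) gives
$$
\hat p=\frac N{2\pi}\int\log(1+2\pi S/N)\,d\omega .
$$
If $S\ge1/2$ on $[-W,W]$, it follows that $R+\hat p\ge\pi\lambda/(e^{\pi\lambda/W}-1)$, whatever the noise level.

Take the Butterworth models from Corollary 7.1 with $W=\pi\lambda/2$, which is twice the Nyquist rate. As $m\to\infty$:

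| Quantity | Size |
|---|---|
| Periodic innovation variance | $R^{1/2+o(1)}$ |
| Mean Poisson innovation variance | $R^{a+o(1)}$, with $a=1-\Omega_1^{-1}(\pi/2)/\pi\approx0.1$ |
| Riccati bound $R+\hat p$ | bounded away from zero |

## 9. Conclusion

For one scalar sensor and spectra satisfying Assumption 5.1, the exponent of the mean Poisson-sampled prediction error is a geometric mean of the spectrum with a universal weight. The formula also gives the exact rate factor between the Poisson model and its periodic quantization on this class. We do not treat several sensors, time-varying rates, auxiliary dynamics, or spectra with several inflections. The formula may hold for all decreasing spectra satisfying (c), but our proof uses condition (b).

## References

- Al Ahdab, M., Leth, J., and Tan, Z.-H. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. *ICML*, 2025. arXiv:2507.11240.
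- Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
- Baernstein, A. Integral means, univalent functions and circular symmetrization. *Acta Math.*, 1974.
- Bass, R. F. and Gröchenig, K. Random sampling of bandlimited functions. *Israel J. Math.*, 2010.
- Beutler, F. J. Error-free recovery of signals from irregularly spaced samples. *SIAM Review*, 1966.
- Boudabra, M. and Markowsky, G. A new solution to the conformal Skorokhod embedding problem and applications to the Dirichlet eigenvalue problem. *J. Math. Anal. Appl.*, 2020.
- Choe, H. and Han, S. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302, 2026.
- Dyn'kin, E. M. The pseudoanalytic extension. *J. Anal. Math.*, 1993.
- Grenander, U. and Szegő, G. *Toeplitz Forms and Their Applications*. 1958.
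- Gross, R. A conformal Skorokhod embedding. *Electron. Commun. Probab.*, 2019.
- Ibragimov, I. A. On the composition of unimodal distributions. *Theory Probab. Appl.*, 1956.
- Kar, S., Sinopoli, B., and Moura, J. M. F. Kalman filtering with intermittent observations: weak convergence to a stationary distribution. *IEEE Trans. Automat. Control*, 2012.
- Koosis, P. *The Logarithmic Integral*, I and II. 1988, 1992.
- Micheli, M. and Jordan, M. I. Random sampling of a continuous-time stochastic dynamical system. *MTNS*, 2002.
- Robertson, M. S. Analytic functions star-like in one direction. *Amer. J. Math.*, 1936.
- Root, D. H. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 1969.
- Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M. I., and Sastry, S. S. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control*, 2004.
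- Sonnleitner, M. and Ullrich, M. On the power of iid information for linear approximation. arXiv:2310.12740, 2023.
- Yovits, M. C. and Jackson, J. L. Linear filter optimization with game theory considerations. *IRE Nat. Conv. Rec.*, 1955.

## Appendix A. Proof of Theorem 6.1

In the appendices, $\Omega=\Omega_q$. By rescaling, assume $\lambda=R=1$, and put $n=L/2$.

Since $S(W)\le k(0)/(2W)$ and $\Omega(\theta)\ge c_q\theta$, both terms in the theorem lie between $0$ and $2n+O(1)$. It therefore suffices to show that every sequence of models $S_n$ with $n\to\infty$ has a subsequence along which their difference is $o(n)$.

**The limiting profile.** The functions $\ell_n=(2n)^{-1}\log^+S_n$ are nonincreasing. By (c), they vanish beyond $\pi+1$. Each is concave up to some point $W_n\le\pi+1$ and convex after it. By Helly's theorem, pass to a subsequence with $W_n\to W_*$ and $\ell_n\to\ell_\infty$ at the continuity points of $\ell_\infty$ in $(0,\infty)$. Then $0\le\ell_\infty\le1$, and (c) gives $\ell_\infty=0$ on $(\pi,\infty)$.

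Set $\ell_\infty=1$ on $(-\infty,0]$. If $W_*>0$, concavity gives $\limsup\ell_n(0^+)\le\ell_\infty(0^+)$. Since $e^{2n}-1=k(0)\le1+2\pi S_n(0^+)$, this forces $\ell_\infty(0^+)=1$. In all cases, $1-\ell_\infty$ is thus a unimodal distribution function, possibly with an atom at its mode.

By dominated convergence, the integral in the theorem equals $2n\Lambda(\ell_\infty)+o(n)$.

**Approximation.** Convolution with a uniform density preserves unimodality (Ibragimov, 1956). Convolve with a narrow uniform density, shift slightly, and approximate the resulting density in $L^1(0,\infty)$ by a smooth, strictly unimodal one. For all small $\epsilon>0$ this gives regular profiles with
$$
\ell^+(W)\ge\ell_\infty(W-\epsilon),\qquad \ell^-(W)\le\ell_\infty(W+\epsilon)+\epsilon\qquad(W\ge0),
$$
and $\Lambda(\ell^\pm)\to\Lambda(\ell_\infty)$ as $\epsilon\to0$. We can arrange that the endpoint $b$ of $\ell^-$ is smaller than $\sup\{\ell_\infty>0\}\le\pi$. If $\ell_\infty=0$ on $(0,\infty)$, the profile $\ell^-$ is not needed, because $P\ge1$.

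The tail of $S_n$ beyond $W$ is at most $\min\{k(0),1+2\pi S_n(W)\}$. For large $n$, monotonicity therefore gives
$$
\int_{|\omega|>W}S_n\le e^{2n(\ell^+(W)+\epsilon)}\quad(W\ge0),
\qquad
S_n(W)\ge e^{2n(\ell^-(W)-2\epsilon)}\quad(0\le W\le b).
$$
Multiplying $S$ by $A\ge1$ multiplies $P$ by a factor between $1$ and $A$. Apply Propositions 6.2 and 6.3 and let $\epsilon\to0$. ∎

## Appendix B. Estimates for Stopped Brownian Motion

### B.1 Obstacles and Switching

Fix a regular profile and let $\bar y=\max\beta$. For $0\le y\le\bar y$, let $W_1(y)\le W_2(y)$ be the solutions of $\beta(W)=y$ in $[0,b]$. Define
$$
\Theta(W,y)=\ell(W)+Wy,\qquad \Theta^+(y)=\Theta(W_1(y),y),\qquad\Theta^-(y)=\Theta(W_2(y),y).
$$
Since $\partial_W\Theta=y-\beta(W)$,
$$
\Theta^+(y)=\max_{0\le W\le W_2(y)}\Theta(W,y),\qquad\Theta^-(y)=\min_{W\ge W_1(y)}\Theta(W,y),
\tag{7}
$$
$$
|\Theta(W_1(y'),y)-\Theta^+(y)|\le b|y-y'|,\qquad|\Theta(W_2(y'),y)-\Theta^-(y)|\le b|y-y'|.
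\tag{8}
$$
Also $\Theta^-(0)=0$, $\Theta^-(\bar y)=\Theta^+(\bar y)$ and $(\Theta^+)'=W_1$.

Fix a large integer $J$, and put $h=\bar y/J$, $y_j=jh$ and $\epsilon=3bh$. *Level $j$* is the set $|y|=y_j$.

Let $B$ be planar Brownian motion started at $0$. Give it an *index*, initially $1$. The index switches from $j$ to $j'=j\pm1\ge1$ when $B$ reaches level $j'$. With index $1$ we have $|y|<2h$, and with index $j\ge2$ we have $y_{j-1}<|y|<y_{j+1}$. The expected number of switches before level $J$ is reached depends only on $J$. Optional stopping between successive switches gives the following.

**Lemma B.1.** *Let $\tau$ be a stopping time, no later than the hitting time of level $J$. Let $V_j$ be subharmonic and bounded above on the region that $B$ can visit with index $j$ before $\tau$, and upper semicontinuous on its closure. Suppose $V_j\le V_{j'}+\log2$ at every switch from $j$ to $j'$ before $\tau$. Then*
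$$
V_1(0)\le\mathbb E\,V_{j(\tau)}(B_\tau)+C_J,
$$
*where $j(\tau)$ is the index just before $\tau$.*

### B.2 The Main Inequality

For $1\le j<J$ choose $d_j\in[-\infty,\infty]$, and let $\Gamma_j=\{|y|=y_j,\ x\ge d_j\}$ be a pair of rays. Let $\tau$ be a stopping time, no later than the hitting time of these rays and of level $J$. Assume that $B_\tau$ lies on one of the levels $0,\dots,J$, and that its law $\mu$ is symmetric under conjugation. Define
$$
g(z)=\int\log|z-\zeta|\,d\mu(\zeta)-\log|z| .
$$
This is the Green function of the stopped motion. It is nonnegative and is bounded by the Green function of the strip $|y|<\bar y$ with the rays removed. In particular, it tends to zero at the rays, at level $J$, and as $|x|\to\infty$.

Let $\alpha_j$ be the mass of $\mu$ on the rays of level at most $j$, with $\alpha_0=0$. Let $\sigma_j$ be the remaining mass on the levels $0,\dots,j$. For $0<\theta<\pi$ put
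$$
Y(\theta)=h\,\#\{0\le j<J:\ \alpha_j<\theta/\pi<1-\sigma_j\}.
$$
Thus $Y$ lists the stopping heights. It lists those on the rays first, in increasing order, and then all the others, in decreasing order.

**Lemma B.2.**
$$
\frac1\pi\int_0^\pi Y(\theta)\Omega(\theta)\,d\theta\le\frac1\kappa\int_{-\infty}^0\bigl(1-e^{-\kappa g(x)}\bigr)dx .
$$

*Proof.* **Step 1: an auxiliary function.** For $\xi=s+i\theta$ with $s\ge0$ and $|\theta|\le\pi$, set
$$
\gamma(\xi)=\int_0^1\log\frac{e^\xi+r}{1+re^\xi}\,d(r^\kappa),
\tag{9}
$$
using the branch that is real for real $\xi$. This function is bounded, continuous, and holomorphic in the interior. Directly from (9),
$$
\operatorname{Re}\gamma\ge0,\qquad\gamma(i\theta)=i\Omega(\theta),\qquad\operatorname{Im}\gamma(s)=0,\qquad\operatorname{Im}\gamma(s+i\pi)=\pi e^{-\kappa s},
\tag{10}
$$
where $\Omega$ is extended as an odd function. Schwarz reflection continues $\gamma$ across $\theta=\pi$ by
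$$
\gamma(s+i(\pi+a))=\overline{\gamma(s+i(\pi-a))}+2\pi i\,e^{-\kappa(s+ia)} .
$$
The last term has real part $2\pi e^{-\kappa s}\sin\kappa a$. Since $\kappa\le2$, we get $\operatorname{Re}\gamma\ge0$ for all $-\pi\le\theta\le3\pi/2$.

Let $G'=\gamma$ with $G(0)=0$, and put $H(s,\theta)=\operatorname{Im}G(s+i\theta)$. On this range of $\theta$, the function $H$ is bounded and nondecreasing in $\theta$. By (10),
$$
H(s,0)=0,\qquad H(s,\pi)=\frac\pi\kappa(1-e^{-\kappa s}),\qquad G(i\theta)=-\int_0^\theta\Omega\quad(|\theta|\le\pi).
\tag{11}
$$
In particular, $H(0,\theta)=0$ for $|\theta|\le\pi$, and $H(0,\theta)\ge0$ throughout.

**Step 2: a conjugate of $g$.** In the strip $y_j<y<y_{j+1}$ define, with principal arguments,
$$
\vartheta(z)=\arg z-\int\arg(z-\zeta)\,d\mu(\zeta)+\pi\alpha_j .
$$
Then $g+i\vartheta$ is antiholomorphic. It tends to $i\pi\alpha_j$ as $x\to+\infty$ and to $i\pi(1-\sigma_j)$ as $x\to-\infty$.

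We claim that $-\pi<\vartheta\le3\pi/2$. The lower bound is immediate. For the upper bound, fix $z=x+iy$ and put
$$
a(\zeta)=\tfrac12\bigl[\arg(z-\zeta)+\arg(z-\bar\zeta)\bigr].
$$
For $|\operatorname{Im}\zeta|>y$ we have $|a|\le\pi/4$. For $|\operatorname{Im}\zeta|<y$, the function $a$ is harmonic with values in $(0,\pi)$. In that region it equals $\pi/2$ on $\operatorname{Re}\zeta=x$ and exceeds $\pi/2$ to the right of this line.

Let $a^*=a-\pi$ on the rays of level at most $j$, and $a^*=a$ elsewhere. Then $a^*\ge-\pi$ and
$$
\vartheta(z)=a(0)-\mathbb E\,a^*(B_\tau).
$$
There are three cases.

- If $x\ge0$, then $a(0)\le\pi/2$, and the claim follows.
- If $d_i\ge x$ for all $i\le j$, then $a^*\ge-\pi/2$, and the claim follows.
- Otherwise $x<0$ and $d_i<x$ for some $i\le j$. Let $\tau'$ be the minimum of $\tau$ and the hitting time of $\operatorname{Re}\zeta=x$. Until $\tau'$ the motion stays in $|\operatorname{Im}\zeta|\le y_i$. Hence $\vartheta(z)=\mathbb E[a(B_{\tau'})-a^*(B_\tau)]$. The integrand is at most $\pi$ if $\tau'=\tau$, and at most $\pi/2+\pi$ otherwise.

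**Step 3: integration along horizontal lines.** Put $A_M(y)=\int_{-M}^MH(g,\vartheta)(x+iy)\,dx$. In strip $j$, the Cauchy–Riemann equations give $\partial_yH=-\partial_x\operatorname{Re}G$. By (11), as $M\to\infty$,
$$
A_M(y_j^+)-A_M(y_{j+1}^-)\longrightarrow h\int_{\pi\alpha_j}^{\pi(1-\sigma_j)}\Omega(\theta)\,d\theta .
\tag{12}
$$
If $g$ vanishes identically in the strip, both sides are zero.

Next, $A_M(y_j^-)\ge A_M(y_j^+)$ for $1\le j<J$. Indeed, $g$ has the same limit from both sides of the line, and we compare the two values of $H$ at almost every $x$.

- At $x<d_j$, the upward jump of $\vartheta$ is $-\pi$ times the mass at level $j$ to the right of $x$ that is not on $\Gamma_j$. It is nonpositive, so $H$ does not increase.
- At $x>d_j$ we have $g=0$. On the upper side of the ray, $\vartheta_x=g_y\ge0$, so $\vartheta\le\pi\alpha_j\le\pi$ there. Thus $H=0$ above the ray and $H\ge0$ below it.

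At the top, $g=0$ and so $A_M(\bar y^-)\ge0$. At the bottom, $\vartheta(x+i0)\le\pi\mathbf 1_{x<0}$ for almost every $x$, so (11) gives
$$
A_M(0^+)\le\frac\pi\kappa\int_{-\infty}^0(1-e^{-\kappa g})\,dx .
$$
Summing (12) over $j$ proves the lemma. ∎

### B.3 Small Values Act as Zeros

**Lemma B.3.** *Let $F$ be holomorphic near the closed unit disc, with $|F(0)|<1$, and let $v=\log^+|F|$. Then either the Riesz measure of $v$ has mass at least $1$ in the open disc, or $v\le C$ on $|z|\le1/4$. Here $C$ is universal.*

*Proof.* Suppose $|F|>1$ on some circle $|z|=r<1$. Then $F$ has a zero inside it, and the Riesz mass inside it equals the number of zeros.

Otherwise, $v$ vanishes at some point $z_r$ of each such circle. Suppose the Riesz measure $\sigma$ has mass less than $1$. Write $v=U-p$, where $U\ge0$ is harmonic and $p\ge0$ is the Green potential of $\sigma$. Then
$$
U(z_r)=p(z_r)\le\int\log\frac{2}{\bigl|r-|\zeta|\bigr|}\,d\sigma(\zeta).
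$$
The average of the right side over $r\in[1/4,1/2]$ is bounded. Harnack's inequality now bounds $U$, and hence $v$, on $|z|\le1/4$. ∎

## Appendix C. Proof of Proposition 6.2

Divide time by $n$, so that the measurement times have intensity $n$. Below, $O(\epsilon)$ has a constant depending only on $\ell$ and $q$. Terms $o(n)$ are uniform in the times and in the test function, with all other parameters fixed.

**Step 1: frequency cutoffs.** Let $f$ be admissible in (3). Define the entire functions
$$
F_j(z)=\frac13\int_{|\omega|\le W_2(y_{j-1})}e^{in\omega z}\varphi(\omega)S_n(\omega)\,d\omega,\qquad1\le j\le J .
$$
The cutoff of $F_1$ is $b$, and the spectral mass beyond $b$ is at most $1$. Hence $|f-3F_1|\le1$ on $\mathbb R$, and $|F_1|\le2/3$ at every measurement time.

Split the frequencies into intervals of length at most $1/n$ and apply Cauchy–Schwarz. A frequency band $[W,W']\subset[0,b]$ then contributes at most
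$$
C\sqrt n\,\exp\bigl(n\max\nolimits_{[W,W']}\Theta(\cdot,|y|)\bigr).
$$
By (7) and (8), for large $n$,
$$
|F_j|\le e^{n(\Theta^+(|y|)+\epsilon)}\quad\text{in the closed range of index }j,
\tag{13}
$$
$$
|F_j-F_{j'}|\le e^{n(\Theta^-(y_{j'})+\epsilon)}\quad\text{on level }j'=j\pm1 .
\tag{14}
$$

**Step 2: separated times.** Fix $M$, and take $\delta=\epsilon<1/4$. Divide $[-M,0]$ into cells of length $\delta/n$, starting at $0$ and discarding an incomplete last cell. From each cell keep the first measurement time, if any, in its central part of length $(1-\delta)\delta/n$. Call the retained set $X'$. The cells are independent, and each contributes a point with probability at least $(1-2\delta)\delta$.

Put $\varrho=\delta^2/(4n)$. The points of $X'$ are $4\varrho$-separated. Apply Lemma B.3 to $F_1$ on the disc of radius $\varrho$ about each $t_i\in X'$.

- In the first alternative, call $t_i$ *charged*. Let $\nu_i$ be a probability measure on that disc, dominated by the Riesz measure of $\log^+|F_1|$.
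- Otherwise call $t_i$ *low*. Let $\nu_i$ be uniform on $E_i=[t_i-\varrho/4,t_i+\varrho/4]$.

On the union $E$ of the intervals $E_i$ we have $\log^+|F_1|\le C$.

**Step 3: the stopping rule.** Let $\tau_0$ be the first of the following times:

- $B$ hits $E$;
- $B$ reaches level $J$;
- a switch from $j$ to $j'$ occurs at which $|F_j|\le2e^{n(\Theta^-(y_{j'})+\epsilon)}$.

Let $\tau$ be the minimum of $\tau_0$ and the hitting time of the rays. We choose the rays as follows. Put
$$
p_j=\pi^{-1}\,\Omega^{-1}\bigl(\min\{W_1(y_j),\pi\}\bigr).
$$
We claim that there are $d_1,\dots,d_{J-1}$ such that
$$
\mu(\Gamma_j)\le p_j-p_{j-1},\quad\text{with equality unless }d_j=-\infty .
\tag{15}
$$
The masses $\mu(\Gamma_j)$ are continuous on $[-\infty,\infty]^{J-1}$. Indeed, the probability of visiting a very short or very distant part of a line before leaving the strip tends to zero. Also $\mu(\Gamma_j)=0$ when $d_j=+\infty$. Identify the parameter space with a cube, add $\mu(\Gamma_j)-(p_j-p_{j-1})$ to coordinate $j$, and project back onto the cube. A Brouwer fixed point of this map satisfies (15).

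Since $f$ is real, $\mu$ is symmetric, and Lemma B.2 applies.

**Step 4: the deterministic estimate.** Let $U$ be the logarithmic potential of the sum of the $\nu_i$ over charged points. Apply Lemma B.1 to $V_j=\log^+|F_j|-U$.

The function $V_1$ is subharmonic by the choice of the $\nu_i$. The other $V_j$ are used only away from the discs. By (14), $|F_j|\le2|F_{j'}|$ at each switch before $\tau$. Also $\mathbb EU(B_\tau)-U(0)=\sum_{\rm charged}\int g\,d\nu_i$, and $g=0$ on $E$.

At time $\tau$, we bound $\log^+|F_j|$ by (13) on the rays and at level $J$. Elsewhere we use the definition of $\tau_0$. This gives
$$
\log^+|F_1(0)|\le n(D+\epsilon)-\sum_{t_i\in X'}\int g\,d\nu_i+O(1),
\tag{16}
$$
where
$$
D=\frac1\pi\int_0^{\pi\alpha_{J-1}}\Theta^+(Y)\,d\theta+\frac1\pi\int_{\pi\alpha_{J-1}}^\pi\Theta^-(Y)\,d\theta .
$$

Let $j^*$ be the first level with $d_j=-\infty$, or $J$ if there is none. No mass lies above level $j^*$, and $\alpha_j=p_j$ for $j<j^*$ by (15). So, for almost every $\theta$:

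- if $\theta$ corresponds to a ray of level $j$, then $W_1(y_{j-1})\le\Omega(\theta)\le W_1(y_j)$;
- otherwise, $\Omega(\theta)\ge W_1(y_{j^*-1})$ and $Y(\theta)\le y_{j^*}$.

In both cases, (7) and (8) bound the integrand of $D$ by $\Theta(\Omega(\theta),Y(\theta))+bh$. Lemma B.2 then yields
$$
D\le\Lambda(\ell)+\frac1\kappa\int_{-\infty}^0(1-e^{-\kappa g})\,dx+\epsilon .
\tag{17}
$$

**Step 5: reduction to finitely many Green functions.** The function $g$ depends on the measurement times, so we cannot yet take expectations. Let $g_r\ge0$ be the average of $g$ over circles of radius $r$:
$$
g_r(z)=\int\log\max(|z-\zeta|,r)\,d\mu(\zeta)-\log\max(|z|,r).
$$
It is $2/r$-Lipschitz, and $\|g-g_r\|_{L^1(\mathbb R)}\le4r$. Moreover,
$$
g(z)\ge g_r(z)-\int\log^+\frac r{|z-\zeta|}\,d\mu(\zeta).
$$
For $\zeta$ in the support of $\mu$, separation gives
$$
\sum_i\int\log^+\frac r{|z-\zeta|}\,d\nu_i(z)\le C_\delta(nr+\log n).
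$$
The nearest disc contributes $O(\log n)$. If it is charged, it lies at distance at least $\varrho$ from $\zeta$, and if it is low, $\nu_i$ is uniform. The other discs contribute $O(r/\varrho)$. Therefore
$$
\sum_i\int g\,d\nu_i\ge\sum_{t_i\in X'}g_r(t_i)-C_\delta nr-o(n).
\tag{18}
$$

Every $g$ is bounded by the Green function of the strip, which is integrable on $\mathbb R$. Choose $M$ so that the integral of that function over $(-\infty,-M)$ is at most $\epsilon$. Then choose $r$ with $(C_\delta+4)r\le\epsilon$.

The functions $g_r$ on $[-M,0]$ are uniformly bounded and equi-Lipschitz. Hence there is a finite family $\mathcal N$ of nonnegative continuous functions such that each $g_r$ satisfies $\psi\le g_r\le\psi+\epsilon/M$ for some $\psi\in\mathcal N$. This family does not depend on $n$, on the times or on $f$.

Put $I(\psi)=\kappa^{-1}\int_{-M}^0(1-e^{-\kappa\psi})$. We may keep only those $\psi$ that lie below some $g_r$, so $I(\psi)$ is bounded in terms of $\bar y$. By (3) and (16)–(18),
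$$
P_n^q\le e^{\kappa n(\Lambda(\ell)+O(\epsilon))+o(n)}\Bigl(1+\sum_{\psi\in\mathcal N}\exp\Bigl(\kappa nI(\psi)-\kappa\sum_{t_i\in X'}\psi(t_i)\Bigr)\Bigr).
$$
Independence of the cells gives
$$
\mathbb E\exp\Bigl(-\kappa\sum_{t_i\in X'}\psi(t_i)\Bigr)\le\exp\bigl(-(1-2\delta)\kappa nI(\psi)+o(n)\bigr).
$$
Thus $\mathbb EP_n^q\le\exp\bigl(\kappa n(\Lambda(\ell)+O(\epsilon))+o(n)\bigr)$. Let $n\to\infty$ and then $J\to\infty$. ∎

## Appendix D. Proof of Proposition 6.3

Again divide time by $n$.

**Step 1: the extremal domain.** Now put $Y(\theta)=\beta(\Omega(\theta))$. This function is Lipschitz and piecewise smooth, and it vanishes near $\pi$ because $b<\pi$. Write $Y=\sum_{m\ge1}k_m\sin m\theta$, and define
$$
z(w)=\sum_{m\ge1}k_mw^m,\qquad|w|\le1 .
$$
Its boundary values are absolutely continuous, and their imaginary part is the odd extension of $Y$.

We use the classical criterion for convexity in one direction (Robertson, 1936). Suppose a nonconstant holomorphic function is continuous on the closed disc, and its imaginary part is monotone on each of the two boundary arcs joining a maximum to a minimum. Then it is univalent, and every horizontal section of its image is an interval.

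The criterion applies to $z(w)$. Its image $\mathcal D$ is bounded, symmetric, and contained in $|y|<\bar y$. At height $0<y<\bar y$, the right endpoint of $\mathcal D$ corresponds to $\Omega(\theta)=W_1(y)$, and the left endpoint to $\Omega(\theta)=W_2(y)$. The arc around $w=-1$ on which $Y=0$ maps to a real slit. The slit extends to the left from its tip $-T=z(-1)<0$.

On the upper half of $\mathcal D$, write $w=e^{-g+i\theta}$. With $\gamma$ from (9), define a harmonic function $u$ by
$$
u_x+iu_y=\gamma(g+i\theta).
$$
The right side is antiholomorphic in $z$, so $u$ exists. On the image of the unit semicircle, (10) gives $u_x=0$ and $u_y=\Omega(\theta)$. Along that curve,
$$
du=\Omega\,dY=d\bigl[\ell(\Omega)+\Omega Y\bigr].
$$
We can therefore normalize $u$ so that $u=\Theta(\Omega,Y)$ there. Thus $u=\Theta^+(y)$ on the right boundary, $u=\Theta^-(y)$ on the left boundary, and $u=0$ on the slit. Since $u_x\ge0$, we have $u\le\Theta^+$.

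Extend $u$ evenly in $y$. Let $\mathcal D'$ be the union of the horizontal rays going right from points of $\mathcal D$, and set $u=\Theta^+(|y|)$ on $\mathcal D'\setminus\mathcal D$. The gradients agree on the right boundary because $(\Theta^+)'=W_1$, and $\Theta^+(|y|)$ is convex. By (10), $u_y(x+i0)=\pi\rho(x)$ on $(-T,0)$, where
$$
\rho(x)=e^{-\kappa g(x)} ,
$$
and $u_y(x+i0)=0$ for $x>0$. Hence $u$ is subharmonic on $\mathcal D'$, with bounded gradient. Its Riesz measure dominates $\rho\,dx$ on $(-T,0)$, and equals this measure inside $\mathcal D$.

The Green function of $\mathcal D$ with pole $0$ is $g=-\log|w|$. The Poisson–Jensen formula gives
$$
u(0)=\Lambda(\ell)+\frac1\pi\int_0^\pi\Omega Y\,d\theta-\int_{-T}^0g\rho\,dx .
$$
By (2), Parseval's identity and integration by parts,
$$
\frac1\pi\int_0^\pi\Omega Y\,d\theta=\sum_{m\ge1}\frac{(-1)^{m-1}k_m}{m+\kappa}=\frac1\kappa\int_{-T}^0(1-\rho)\,dx .
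$$
Consequently,
$$
\kappa u(0)-\mathcal H=\kappa\Lambda(\ell),\qquad\text{where}\quad\mathcal H=\int_{-T}^0(\rho\log\rho-\rho+1)\,dx .
\tag{19}
$$

**Step 2: the rare measurement pattern.** Let $\mathbb Q$ be the Poisson law with intensity $n\rho$ on $(-T,0)$ and intensity $n$ on $(-\infty,-T]$. Fix a large $M$. With $\mathbb Q$-probability tending to one, the following hold.

1. The likelihood ratio satisfies $d\mathbb P/d\mathbb Q=e^{-n\mathcal H+o(n)}$.
2. We have $\operatorname{dist}(-T,X)\ge n^{-2}$ and $\sum_i(1+t_i^2)^{-1}\le n^2$.
3. Including $t_0=0$ in the sum, the function
$$
\Delta_n(z)=\sum_{-T<t_i\le0}\log|z-t_i|-n\int_{-T}^0\rho(t)\log|z-t|\,dt
$$
is at most $o(n)$, uniformly on $\overline{\mathcal D'}\cap\{x\le M\}$. Also $\Delta_n(z)-\log|z|$ equals $o(n)$ at $z=0$.

Statement 2 follows from Markov's inequality, and the others from the law of large numbers. For the uniform bound in 3, first replace $\log|z-t|$ by the equi-Lipschitz majorant $\log\max(|z-t|,r)$, and then let $r\to0$.

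We show that on this event
$$
\log P_n\ge2n\bigl(u(0)-\epsilon-Ce^{-cM}\bigr)-o(n),
\tag{20}
$$
with $C,c>0$ depending only on $\ell$ and $q$.

**Step 3: a bound on every linear predictor.** Let $(a_i)_{i\ge0}$ be real and finitely supported. Put $e(\omega)=\sum a_ie^{-in\omega t_i}$, and assume
$$
\int|e|^2S_n+\sum a_i^2\le1 .
$$
By (4), it suffices to bound $|a_0|$ from above. For $y>0$ define
$$
\Psi_j(z)=-in\int_{W_1(y_{j-1})}^\infty e(\omega)e^{in\omega z}\,d\omega ,
$$
and extend it to $y<0$ by conjugation. Then $\Psi_1(z)=\sum a_i/(z-t_i)$.

By Cauchy–Schwarz, a band $[W,W']\subset[0,b]$ contributes at most
$$
Cn\exp\bigl(-n\min\nolimits_{[W,W']}\Theta(\cdot,|y|)\bigr).
$$
The frequencies above $b$ contribute $\sum a_ie^{inb(z-t_i)}/(z-t_i)$ when $y>0$. In modulus this is at most
$$
e^{-nb|y|}\Bigl(\sum_i|z-t_i|^{-2}\Bigr)^{1/2}.
$$

Consider the bounded region
$$
\mathcal O=\bigl(\mathcal D'\cap\{x<M\}\bigr)\setminus\{x\le-T,\ |y|\le1/n\}.
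$$
By statement 2, the last sum is polynomially bounded in $n$ on $\partial\mathcal O$. Using (7), (8) and $\Theta^-(y)\le\Theta(b,y)=by$, we get for large $n$
$$
|\Psi_j|\le e^{-n(\Theta^-(|y|)-\epsilon)}\quad\text{on }\partial\mathcal O,\text{ in the closed range of index }j,
\tag{21}
$$
$$
|\Psi_j-\Psi_{j'}|\le e^{-n(\Theta^+(y_{j'})-\epsilon)}\quad\text{on level }j'=j\pm1 .
\tag{22}
$$

Put $V_j=\log|\Psi_j|+nu+\Delta_n$. The function $\Delta_n$ cancels the poles of $\Psi_1$ in $\mathcal O$, and the Riesz measure of $nu$ dominates $n\rho\,dx$. So each $V_j$ is subharmonic where it is used. By statement 3,
$$
V_1(0)=\log|a_0|+nu(0)+o(n).
$$

Stop $B$ when it leaves $\mathcal O$, or at a switch from $j$ to $j'$ at which $|\Psi_j|\le2e^{-n(\Theta^+(y_{j'})-\epsilon)}$. By (22), all earlier switches satisfy the hypothesis of Lemma B.1. The value at the stopping time is bounded as follows.

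- At a stopped switch, $u\le\Theta^+$ gives $V_j\le\epsilon n+o(n)$.
- On the left boundary, at level $J$, and next to the slit, $u=\Theta^-(|y|)+O(1/n)$. By (21), again $V_j\le\epsilon n+o(n)$.
- On $x=M$, (21) gives $V_j\le Cn$. The motion reaches this side before leaving the strip with probability at most $Ce^{-cM}$.

Lemma B.1 gives
$$
\log|a_0|+nu(0)\le n(\epsilon+Ce^{-cM})+o(n),
$$
which proves (20).

**Step 4: conclusion.** Combine (20), statement 1 and (19):
$$
\mathbb EP_n^q\ge\exp\Bigl(\kappa n\bigl(\Lambda(\ell)-\epsilon-Ce^{-cM}\bigr)-o(n)\Bigr).
$$
Let $n\to\infty$, and then $M,J\to\infty$. ∎
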